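# SELF-STARTING SOLUTIONS OF A RELAY-CONTROLLED REACTION-DIFFUSION SYSTEM WITH REMOTE SENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction-diffusion equation controlled by finitely many ideal relays is studied, with nonnegative, time-independent device profiles that vanish near the sensors. If the data allow the set points to be held exactly with power to spare, in particular if the system is at rest, the set of solutions has infinite covering dimension. For the system at rest, under additional assumptions on the reaction term and on the nearest devices, we classify near $t=0$ all solutions whose relays reverse together along a lacunary sequence. They form an $N$-parameter family for each odd $N$. With one sensor at distance $\rho$ from the devices, their switching times obey $t_{i+N}\sim(4\ln 2/\rho^2)\,t_i^2$. Finally, if all set points of the system at rest are raised by $\varepsilon$, the solutions have no limit as $\varepsilon\to0$. They accumulate only at self-starting solutions, with phase $\log_2\ln\ln(1/\varepsilon)$ modulo 2.

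## 1. Introduction

This paper concerns the closed-loop control system of Dudziuk and Niezgódka [3], in which $m$ devices act on a reaction-diffusion process in response to $n$ point sensors:

$$
\begin{cases}
u_t-\Delta u=f(u)+\sum_{j=1}^m g_j(x)\kappa_j(t)&\text{on }Q_T=\Omega\times(0,T),\\
\beta_j\dot\kappa_j+\kappa_j=\sum_{k=1}^n\alpha_{jk}(t)w_k(t)&j=1,\dots,m,\\
w_k(t)\in-\operatorname{Sgn}\big(u(x_k,t)-u_k^*\big)&k=1,\dots,n,\\
\partial u/\partial\nu=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0,\quad\kappa_j(0)=a_j .
\end{cases}\tag{1.1}
$$

Here $g_j$ are the device profiles, $x_k$ the sensors and $u_k^*$ the set points. $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. Existence of solutions is proved in [3].

Our question is what this controller does when there is nothing to correct. If the process starts exactly in the desired state, can the relays drive it away, and in how many ways?

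Set-valued thermostat models go back to Glashoff and Sprekels [5]. One line of later work modifies the relay. Lipschitz switching functions with averaged measurements give uniqueness and stability [2], and periodic solutions have been studied for relays with hysteresis [7].

A second line keeps the ideal relay. Polyakov [15] develops Filippov's theory for integro-differential equations and applies it to sliding mode control of a heat equation. The closest result to ours is finite-dimensional: Pogromsky, Heemels and Nijmeijer [14] showed that $\dddot y\in-\operatorname{Sgn}y$ has infinitely many solutions starting from the origin (see also [17, Example 3.2]). Infinitely many switchings also occur in an open-loop optimal control problem for the heat equation [1].

We treat sensors placed away from the devices. Their response to an input vanishes to infinite order at $t=0$, which no nontrivial finite-dimensional linear plant reproduces. We show that the reading at a small time $t$ is decided by the relay states at times of order $t^2$. In the variable $\log_2\ln(1/t)$ the loop therefore acts as a relay with a unit delay. This produces an infinite-dimensional solution set and a doubly exponential switching law, for which we know no earlier counterpart. The order $N$ introduced below is analogous to the number of zeros per delay interval in delayed relay equations [4].

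Section 2 states the assumptions and the theorems. Section 3 describes the short-time response of the sensors, and Section 4 proves the theorems. The heat kernel estimates are proved in the Appendix.

## 2. Definition of solutions for system (1.1) and the main theorems

Throughout the paper we assume:

**(I)** $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^1$ boundary, and $x_k\in\Omega$.

**(II)** $f$ is locally Lipschitz, $f(0)=0$, and $f(s)s\le C(1+s^2)$.

**(III)** $u_0\in L^\infty(\Omega)$, $\beta_j>0$, $\alpha_{jk}\in C[0,T]$, $\alpha_{jk}\ge0$ and $\sum_k\alpha_{jk}=1$.

**(IV)** Each $g_j\in L^\infty(\Omega)$ is nonnegative, is not a.e. zero, and vanishes near every $x_k$.

Let $\varrho$ be the distance measured along paths in $\Omega$, and put

$$
\rho_{kj}=\varrho(x_k,\Omega\cap\operatorname{supp}g_j),\quad \rho_k=\min_j\rho_{kj},\quad c_{kj}=\rho_{kj}^2/4,\quad c_k=\rho_k^2/4 .
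$$

Two further assumptions are used only where stated.

**(V)** For each $k$, the minimum $\rho_k$ is attained at a single index $j(k)$. We then write $p_{kl}=\alpha_{j(k)l}(0)$.

**(VI)** $f$ is differentiable at $0$, and for each $k$

$$
\rho_k<\operatorname{dist}(x_k,\partial\Omega),\qquad \lim_{r\downarrow0}\ r\ln\int_{B_{\rho_k+r}(x_k)}g_{j(k)}\,dx=0 .
$$

For example, (VI) holds if $f(u)=u-u^3$, the $g_j$ are indicator functions of balls, and each sensor is closer to one of these balls than to $\partial\Omega$.

A *signal* is an element of $\mathcal W=\{w\in L^\infty(0,T;\mathbb R^n):|w_k|\le1\}$. With the weak-star topology, this set is convex, compact and metrizable.

If the relay law is omitted from (1.1), a signal determines $\kappa[w]$ and a unique bounded weak solution $u[w]$, continuous on $\Omega\times(0,T]$. By (II) and the comparison principle, $u[w]$ is bounded uniformly in $w$. Let $L$ be a Lipschitz constant of $f$ on a symmetric interval containing all its values. Put

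$$
S[w]=(u[w],\kappa[w])\in X:=L^\infty(Q_T)\times C([0,T];\mathbb R^m),\qquad y_k[w](t)=u[w](x_k,t)-u_k^* .
$$

Weak-star convergence of signals gives uniform convergence of $\kappa$, and hence of $u$. Thus $S:\mathcal W\to X$ is continuous.

**Definition 2.1.** A *solution* of (1.1) is a couple $S[w]$ such that $w_k\in-\operatorname{Sgn}y_k[w]$ a.e. for every $k$. Equivalently,

$$
\int_0^T\big(w_k\,y_k[w]+|y_k[w]|\big)\,dt=0,\qquad k=1,\dots,n. \tag{2.1}
$$

These couples are also solutions in the sense of [3]. They form a compact set $\mathcal S\subset X$. The *rest problem* is (1.1) with $u_0=0$, $a_j=0$ and $u_k^*=0$. It has the zero solution.

**Definition 2.2.** Let $\tau_i>0$ and $\tau_{i+1}/\tau_i\to0$ as $i\to+\infty$. A solution *alternates along* $(\tau_i)$ if there is $A>1$ such that, for all $k$ and all large $i$,

$$
(-1)^{i+1}y_k>0\quad\text{on }(A\tau_{i+1},\tau_i/A).
$$

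On this interval all relays are then in the state $(-1)^i$. A solution is *lacunary* if it alternates along some such sequence.

**Definition 2.3.** Let $N$ be an odd positive integer. A *pattern of order $N$* is a strictly decreasing sequence $(q_i)_{i\in\mathbb Z}$ in $(0,1)$ with $q_{i+N}=q_i^2$. Two patterns are *equivalent* if they differ by an even shift of the index.

A pattern is determined by $N$ free parameters $1>q_1>\dots>q_N>q_1^2$. It satisfies $q_{i+1}/q_i\to0$ as $i\to+\infty$.

We can now state the results.

**Theorem 2.1.** *Assume (I)–(IV). Suppose that some signal $\bar w$ with $\max_k\|\bar w_k\|_\infty<1$ gives $y_k[\bar w]\equiv0$ for all $k$, as $\bar w=0$ does in the rest problem. Then:*

*a) for every pattern there is a solution alternating along it;*

*b) $\mathcal S$ has infinite covering dimension.*

**Theorem 2.2.** *Assume (I)–(V) and consider the rest problem.*

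*a) There is exactly one $b\in(0,\infty)^n$ such that*

$$
\sum_{l=1}^n p_{kl}\exp\Big(-\frac{c_k b_l}{b_k^2}\Big)=\frac12,\qquad k=1,\dots,n. \tag{2.2}
$$

*b) Every lacunary solution alternates along a pattern $q$, which is unique up to equivalence.*

*c) For this solution and every $\Lambda>1$, for all $k$ and all large $i$,*

$$
(-1)^{i+1}y_k>0\quad\text{on }(\Lambda b_kq_{i+1},\ b_kq_i/\Lambda). \tag{2.3}
$$

**Theorem 2.3.** *Assume (I)–(VI) and consider the rest problem. If a solution alternates along a pattern $q$, then the sufficiently small positive zeros of $y_k$ are simple and form a sequence $t_{k,i}\sim b_kq_i$. Two solutions alternating along the same pattern coincide on some interval $[0,T']$, $T'>0$.*

Under (I)–(VI), the germs at $t=0$ of lacunary solutions of the rest problem thus correspond bijectively to the classes of patterns. For $n=1$, equation (2.2) gives $b_1=\rho_1^2/(4\ln2)$, so that

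$$
\frac{t_{1,i+N}}{t_{1,i}^2}\longrightarrow\frac{4\ln 2}{\rho_1^2}.
$$

The limit does not depend on $d$, $f$, the lags $\beta_j$ or the strength of the devices.

**Theorem 2.4.** *Assume (I)–(IV). For each small $\varepsilon>0$, let $S_\varepsilon$ be any solution of (1.1) with $u_0=0$, $a_j=0$ and $u_k^*=\varepsilon$ for all $k$. Put $\vartheta(\varepsilon)=\log_2\ln\ln(1/\varepsilon)$.*

*The family $(S_\varepsilon)$ is relatively compact in $X$. If $\varepsilon_\nu\to0$ and $\vartheta(\varepsilon_\nu)\to\theta$ modulo 2, then every limit point of $(S_{\varepsilon_\nu})$ solves the rest problem and alternates along $q_i=\exp(-2^{i+\theta})$.*

*Consequently, as $\varepsilon\to0$, every pattern of order one is realized by a limit point, the zero solution is not a limit point, and $S_\varepsilon$ does not converge.*

## 3. Short-time response of the closed-loop control system

Let $e^{t\Delta}$ be the Neumann heat semigroup and $P_{kj}(t)=(e^{t\Delta}g_j)(x_k)>0$. Writing $P=P_{kj}$ and $c=c_{kj}$, Theorem 5.1 a) gives

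$$
t^2P'(t)/P(t)\to c,\qquad\text{and hence}\qquad t\ln P(t)\to-c\qquad(t\downarrow0). \tag{3.1}
$$

Integrating $P'/P$, we get for small $t$

$$
\frac{P(t-\sigma t^2)}{P(t)}\le e^{-c\sigma/2}\quad(0\le\sigma<1/t),\qquad \lim_{t\downarrow0}\frac{P(t-\sigma t^2)}{P(t)}=e^{-c\sigma}\quad(\sigma\in\mathbb R). \tag{3.2}
$$

Define

$$
E_{kj}(t)=\frac{t^4P_{kj}(t)}{\beta_jc_{kj}^2},\qquad E_k=\sum_jE_{kj},\qquad \pi_{kl}=\sum_j\alpha_{jl}(0)\frac{E_{kj}}{E_k},\qquad\gamma=\frac14\min_{k,j}c_{kj}.
$$

Then $\pi_{kl}\ge0$ and $\sum_l\pi_{kl}=1$. By (3.1), $t\ln E_k(t)\to-c_k$, and $E_{kj}/E_k$ is exponentially small in $1/t$ whenever $c_{kj}>c_k$. In particular, (V) implies $\pi_{kl}(t)\to p_{kl}$.

The following lemma says that a sensor reads a Laplace transform of the signal.

**Lemma 3.1.** *There is a function $\eta$, with $\eta(t)\to0$ as $t\downarrow0$, such that for any two signals $w,\tilde w$, with $z=w-\tilde w$, and for small $t$,*

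$$
\frac{y_k[w](t)-y_k[\tilde w](t)}{E_k(t)}=\sum_{l=1}^n\int_0^{1/t}\Big(\pi_{kl}(t)\,c_ke^{-c_k\sigma}+r_{kl}(t,\sigma)\Big)z_l(\sigma t^2)\,d\sigma ,
$$

*where $|r_{kl}(t,\sigma)|\le\eta(t)e^{-\gamma\sigma}$. Neither $\eta$ nor the range of $t$ depends on the signals.*

*Proof.* The difference $U=u[w]-u[\tilde w]$ has zero initial value and solves

$$
U_t-\Delta U=VU+\sum_jg_j\,(\kappa_j[w]-\kappa_j[\tilde w])
$$

with some $|V|\le L$. Let $\Gamma_{kj}(t,r)$ be the value at $(x_k,t)$ of the solution of the Neumann problem $v_t-\Delta v=Vv$, $v(\cdot,r)=g_j$. Since $g_j\ge0$, comparison gives

$$
e^{-Lt}P_{kj}(t-r)\le\Gamma_{kj}(t,r)\le e^{Lt}P_{kj}(t-r).
$$

By Duhamel's formula and Fubini's theorem,

$$
U(x_k,t)=\sum_{j,l}\int_0^t\frac{\alpha_{jl}(s)}{\beta_j}\Big(\int_s^te^{-(r-s)/\beta_j}\,\Gamma_{kj}(t,r)\,dr\Big)z_l(s)\,ds .
$$

Substitute $s=\sigma t^2$ and $r=\sigma't^2$. The $(j,l)$ term becomes $E_{kj}(t)$ times the integral of $z_l(\sigma t^2)$ against the kernel

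$$
(1+O(t))\,\alpha_{jl}(\sigma t^2)\,c_{kj}^2\int_\sigma^{1/t}\frac{P_{kj}(t-\sigma't^2)}{P_{kj}(t)}\,d\sigma' .
$$

Consider the difference between this kernel and $\alpha_{jl}(0)c_{kj}e^{-c_{kj}\sigma}$. By (3.2) and dominated convergence, it is $o(1)$ uniformly in $\sigma\in[0,1/t]$. By (3.2), it is also $O(e^{-2\gamma\sigma})$. The geometric mean of these two bounds is $o(1)e^{-\gamma\sigma}$.

Now sum over $j$ with the weights $E_{kj}/E_k$. When $c_{kj}>c_k$ the weight tends to zero, so replacing $c_{kj}$ by $c_k$ produces an error of the same form. ∎

**Lemma 3.2.** *Let $\bar w$ be as in Theorem 2.1 and $\delta=1-\max_k\|\bar w_k\|_\infty$. For every sufficiently large $B>1$ there is $t_0\in(0,\min(T,1/B))$ with the following property. If $t\le t_0$ and all components of a signal $w$ take one and the same value $\pm1$ a.e. on $(t^2/B,Bt^2)$, then*

$$
\pm y_k[w](t)\ge\tfrac\delta2E_k(t)>0,\qquad k=1,\dots,n.
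$$

*Proof.* Apply Lemma 3.1 with $\tilde w=\bar w$. We have $\pm z_l(\sigma t^2)\ge\delta$ for $1/B<\sigma<B$, and $|z_l|\le2$ everywhere. With $M=e^{-c_k/B}-e^{-c_kB}$, this gives

$$
\pm y_k[w](t)/E_k(t)\ge\delta M-2(1-M)-2n\eta(t)/\gamma .
$$

Take $B$ large and then $t_0$ small. ∎

We fix such $B$ and $t_0$, with $B\ge\max_k\max(2c_k,2/c_k)$. In the rest problem we take $\bar w=0$ and $\delta=1$.

## 4. The proofs of the main theorems

We construct solutions by prescribing the relay states on a sequence of intervals and applying a fixed point theorem. We then locate the switchings and prove that the pattern determines them.

### 4.1. Construction of the fixed-point operator

For a pattern $q$ of order $N$, put $I_i(q)=(Bq_{i+1},q_i/B)$. These intervals are disjoint, and they are nonempty for large $i$. Since $q_{i+N}=q_i^2$,

$$
t\in I_i(q)\quad\Longrightarrow\quad(t^2/B,\,Bt^2)\subset I_{i+N}(q). \tag{4.1}
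$$

After an even shift we may assume $q_1<t_0$. We identify $q$ with the point $(q_1,\dots,q_N)$ of the open set

$$
\mathcal O_N=\{t_0>q_1>\dots>q_N>q_1^2\}\subset\mathbb R^N .
$$

Let $Z_k(q,w)$ be the function equal to $(-1)^{i+1}$ on $I_i(q)$ for $i\ge1$, and to $y_k[w]$ on the rest of $(0,T)$. Define

$$
F(q,w)=\Big\{w'\in\mathcal W:\ \int_0^T\big(w_k'Z_k(q,w)+|Z_k(q,w)|\big)dt=0\ \text{ for all }k\Big\}.
$$

This set is convex and contains $(-\operatorname{sgn}Z_k)_k$. By dominated convergence, $Z_k:\mathcal O_N\times\mathcal W\to L^1(0,T)$ is continuous. Hence $F$ has a closed graph.

**Lemma 4.1.** *Under the assumptions of Theorem 2.1, if $w\in F(q,w)$, then $S[w]$ is a solution alternating along $q$.*

*Proof.* Outside $\bigcup_{i\ge1}I_i(q)$ the relay law holds by the definition of $F$. On $I_i(q)$, $i\geq 1$, all $w_k$ equal $(-1)^i$ a.e.

Let $t\in I_i(q)$. By (4.1) and the oddness of $N$, all $w_l$ equal $(-1)^{i+1}$ a.e. on $(t^2/B,Bt^2)$. Lemma 3.2 gives $(-1)^{i+1}y_k[w](t)>0$. Thus the relay law also holds on $I_i(q)$, and the solution alternates along $q$. ∎

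The next lemma recovers the pattern from the solution.

**Lemma 4.2.** *If a solution alternates along $(\tau_i)$ and along $(\tau_i')$, then there is an even integer $r$ such that $\ln(\tau'_{i+r}/\tau_i)$ is bounded as $i\to+\infty$. If both sequences are patterns, they are equivalent.*

*Proof.* Take a common constant $A$, and put $J_i=[\tau_i/A,A\tau_i]$ and $J_i'=[\tau_i'/A,A\tau_i']$. For large $i$, the function $y_1$ has opposite signs on the two sides of $J_i$. So $J_i$ cannot lie in a gap between the intervals $J'_h$, and it meets one of them. It meets only one, since the logarithmic lengths of the gaps tend to infinity.

The same holds with the roles exchanged. Intersection therefore defines an increasing bijection between tails of the two index sets, that is, a shift $i\mapsto i+r$. Comparing the signs of $y_1$ just to the left of $J_i\cup J'_{i+r}$ shows that $r$ is even.

For a pattern of order $N$, $|\ln q_i|$ is comparable to $2^{i/N}$. Two patterns as above thus have the same order. The bounded quantity $\ln(q'_{i+r}/q_i)$ doubles when $i$ increases by $N$, so it vanishes. ∎

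### 4.2. The fixed-point argument: proof of Theorem 2.1

We use two classical results.

* Glicksberg [6]: a multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
* Hurewicz and Wallman [8, Theorem VI 1]: a continuous map from a separable metric space of dimension less than $N$ into an $N$-cube can be uniformly approximated by continuous maps omitting any given point.

The first result, applied to $F(q,\cdot)$, and Lemma 4.1 prove a).

For b), fix an odd $N$ and a cube $K=q^0+[-r,r]^N\subset\mathcal O_N$ so small that $q_2<q_1'$ for all $q,q'\in K$. Distinct points of $K$ are then inequivalent patterns. The set

$$
\{(q,S[w]):q\in K,\ w\in F(q,w)\}\subset K\times X
$$

is compact. By Lemmas 4.1 and 4.2, it projects injectively onto a compact set $\mathcal S_K\subset\mathcal S$. The pattern is therefore a continuous function $\Pi:\mathcal S_K\to K$.

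Suppose that $\dim\mathcal S_K<N$. Then there is a continuous map $\Pi'$ on $\mathcal S_K$ which omits $q^0$ and satisfies $\Pi-\Pi'\in[-r,r]^N$. By Tietze's theorem, $\Pi-\Pi'$ extends to a continuous map $\psi:X\to[-r,r]^N$. By Glicksberg's theorem, the map

$$
(q,w)\mapsto\{q^0+\psi(S[w])\}\times F(q,w)
$$

has a fixed point in $K\times\mathcal W$. At this point $S[w]\in\mathcal S_K$ and $q=\Pi(S[w])$. Hence $\Pi'(S[w])=q^0$, a contradiction. Thus $\dim\mathcal S\ge N$ for every odd $N$. ∎

### 4.3. The switching law: proof of Theorem 2.2

a) For $\xi>0$ and $s\in(0,\infty)^n$, put

$$
H_k(\xi,s)=1-2\sum_lp_{kl}\exp(-c_ks_l/\xi^2).
$$

As a function of $\xi$, it decreases strictly from $1$ to $-1$. Let $\Psi_k(s)$ be its zero. The map $\Psi$ preserves the coordinatewise order and satisfies $\Psi(\lambda s)=\sqrt\lambda\,\Psi(s)$. As in Thompson [16], it is therefore a contraction with constant $1/2$ in the complete metric $\max_l|\ln(s_l/s_l')|$. Equation (2.2) is its fixed point equation.

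b) Let the solution alternate along $(\tau_i)$ with constant $A$. For large $i$, Lemma 3.2 gives $(-1)^{i+1}y_k(t)>0$ whenever $AB\tau_{i+2}<t^2<\tau_{i+1}/(AB)$. So the solution also alternates along $\tau_i'=\sqrt{\tau_{i+1}}$.

By Lemma 4.2, there is an odd integer $N$ such that

$$
|\ln\tau_{i+N}-2\ln\tau_i|\le C\qquad\text{for large }i.
$$

This implies $\tau_{i+N}/\tau_i\to0$, so $N>0$. Summing a geometric series, we find that the limits

$$
\ln q_i=\lim_{h\to\infty}2^{-h}\ln\tau_{i+hN}
$$

exist and satisfy $q_{i+N}=q_i^2$ and $|\ln(q_i/\tau_i)|\le C$. In particular $q_{i+1}<q_i<1$ for large $i$. Taking square roots extends this tail to a pattern, and the solution alternates along it. Uniqueness follows from Lemma 4.2.

c) By b), property (2.3) holds for some $\Lambda>1$. We show that it then holds for $\Lambda^{2/3}$, and iteration gives the assertion.

Put $t=\xi q_i$, so that $t^2=\xi^2q_{i+N}$. By (2.3), for large $i$,

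$$
(-1)^{i+1}w_l(\sigma t^2)=\begin{cases}+1&\text{if }\ \Lambda b_l\,q_{i+N+1}/q_{i+N}<\sigma\xi^2<b_l/\Lambda,\\ -1&\text{if }\ \Lambda b_l<\sigma\xi^2<b_l\,q_{i+N-1}/(\Lambda q_{i+N}).\end{cases}
$$

The outer endpoints tend to $0$ and to $\infty$. Lemma 3.1 with $\tilde w=0$ gives, locally uniformly in $\xi>0$,

$$
H_k(\xi,b/\Lambda)-o(1)\le(-1)^{i+1}\frac{y_k(\xi q_i)}{E_k(\xi q_i)}\le H_k(\xi,\Lambda b)+o(1). \tag{4.2}
$$

The two bounding functions vanish at $b_k\Lambda^{-1/2}$ and $b_k\Lambda^{1/2}$, respectively. For large $i$, the middle term is thus positive on $[b_k\Lambda^{-1},b_k\Lambda^{-2/3}]$ and negative on $[b_k\Lambda^{2/3},b_k\Lambda]$. This gives (2.3) with $\Lambda^{2/3}$. ∎

### 4.4. Uniqueness for a given pattern: proof of Theorem 2.3

Let a solution of the rest problem alternate along $q$. Put

$$
\mu=f'(0),\qquad Y_k(t)=e^{-\mu t}y_k(t)/E_{kj(k)}(t).
$$

**Lemma 4.3.** *Under (I)–(VI), the functions $\xi\mapsto(-1)^{i+1}Y_k(\xi q_i)$ converge to $H_k(\cdot,b)$ in $C^1_{\rm loc}(0,\infty)$.*

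*Proof.* Letting $\Lambda\downarrow1$ in (4.2) gives locally uniform convergence. It remains to show that the derivatives converge locally uniformly.

Fix $k$, and write $P,E,c,\beta$ for the quantities belonging to the device $j(k)$. Put $U=e^{-\mu t}u$ and $\hat\kappa_j=e^{-\mu t}\kappa_j$. Then $|\hat\kappa_j(s)|\le Cs$ and

$$
U_t-\Delta U=VU+\sum_jg_j\hat\kappa_j,
$$

where $V=f(u)/u-\mu$, with $V=0$ where $u=0$. Split $U=U^0+R$, where

$$
U^0(t)=\int_0^t\hat\kappa_{j(k)}(s)\,e^{(t-s)\Delta}g_{j(k)}\,ds .
$$

*The remainder.* Let $M_j(t)=\int_0^ts\,e^{(t-s)\Delta}g_j\,ds$. Comparison gives $|U|\le C\sum_jM_j=O(t^2)$, so $\sup_{\Omega\times(0,t)}|V|\to0$ as $t\downarrow0$. Since $e^{(t-s)\Delta}M_j(s)\le M_j(t)$, Duhamel's formula yields

$$
|R|\le o(t)\,M_{j(k)}+C\sum_{j\ne j(k)}M_j .
$$

Each $M_j$ is a nonnegative solution of the heat equation near $x_k$. On the cylinder $B_t(x_k)\times(t-t^2,t]$, Harnack's inequality and (3.2) give

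$$
M_j\le CM_j(x_k,t+t^2)\le Ct^4P_{kj}(t).
$$

On this cylinder, therefore, $|U|\le CE(t)$ and $|R|=o(tE(t))$.

Rescale the cylinder to unit size. All $g_j$ vanish on it when $t$ is small. By the interior Hölder estimate, $U/E(t)$ is bounded in a parabolic Hölder norm on a smaller cylinder. So is $VU/E(t)$, because $VU=e^{-\mu s}(f(u)-\mu u)$ at time $s$ and $f$ is Lipschitz. The rescaled $R$ solves the heat equation with source $t^2VU$. The interior Schauder estimate (see [9] for these standard estimates) gives

$$
t^2|R_t(x_k,t)|\le C\big(\sup|R|+t^2E(t)\big)=o(tE(t)).
$$

Since $E'/E=O(t^{-2})$, we obtain $t\frac{d}{dt}\big(R(x_k,t)/E(t)\big)\to0$.

*The main term.* Extend $P$ by zero to $t\le0$. The extension is $C^1$ by (3.1). We have

$$
\frac{U^0(x_k,\xi q_i)}{E(\xi q_i)}=\frac{c^2}{\xi^4}\int_0^\infty\Phi_i(\xi,\sigma)\,\frac{\beta\hat\kappa_{j(k)}(\sigma q_i^2)}{q_i^2}\,d\sigma,\qquad\Phi_i=\frac{P(\xi q_i-\sigma q_i^2)}{P(\xi q_i)} . \tag{4.3}
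$$

Where $\Phi_i\neq0$, the last factor of the integrand is bounded by $C\sigma$. By Theorem 2.2 c), after multiplication by $(-1)^{i+1}$ this factor converges to $\sum_lp_{kl}\int_0^\sigma\operatorname{sgn}(b_l-\sigma')\,d\sigma'$.

Let $\ell=P'/P$, $t=\xi q_i$ and $s=\sigma q_i^2<t$. Then

$$
\partial_\xi\Phi_i=q_i\Phi_i\,\big(\ell(t-s)-\ell(t)\big).
$$

Theorem 5.1 b) gives $t^3\ell'(t)\to-2c$. Hence, for fixed $\sigma$ and locally uniformly in $\xi$,

$$
\Phi_i\to e^{-c\sigma/\xi^2},\qquad\partial_\xi\Phi_i\to2c\sigma\xi^{-3}e^{-c\sigma/\xi^2}.
$$

Moreover, $|\ell(t-s)-\ell(t)|\le Cs(t-s)^{-3}$. The inequality in (3.2) also holds for $t^{-3}P(t)$, whose logarithmic derivative exceeds $c/(2t^2)$ for small $t$. Therefore

$$
\Phi_i\le e^{-c\sigma/(2\xi^2)},\qquad|\partial_\xi\Phi_i|\le C\sigma\xi^{-3}e^{-c\sigma/(2\xi^2)} .
$$

By dominated convergence, $(-1)^{i+1}$ times (4.3) converges in $C^1_{\rm loc}$. ∎

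Put

$$
D_k=2\sum_lp_{kl}\,\frac{c_kb_l}{b_k^2}\,e^{-c_kb_l/b_k^2}>0,\qquad\text{so that}\qquad b_k\,\partial_\xi H_k(b_k,b)=-2D_k .
$$

By Lemma 4.3, for large $i$ the function $y_k$ has exactly one zero $t_{k,i}$ in $[b_kq_i/2,2b_kq_i]$. This zero is simple, and $t_{k,i}\sim b_kq_i$. By (2.3) there are no other small positive zeros. This proves the first assertion.

Now let $S[w]$ and $S[\tilde w]$ both alternate along $q$, with zeros $t_{k,i}$ and $\tilde t_{k,i}$. Put

$$
\omega=\sup_{i\ge i_0}\max_k|\ln(\tilde t_{k,i}/t_{k,i})|<\infty .
$$

Below, $o(1)$ refers to $i_0\to\infty$ and is uniform in $i\ge i_0$. Let $t=\tilde t_{k,i}$. Lemma 4.3 for $S[w]$ and the mean value theorem give

$$
|Y_k(t)|=(2D_k+o(1))\,|\ln(\tilde t_{k,i}/t_{k,i})| . \tag{4.4}
$$

Since $y_k[\tilde w](t)=0$, Lemma 3.1 also gives, with $z=w-\tilde w$,

$$
|Y_k(t)|\le\sum_l\int_0^{1/t}\big(p_{kl}\,c_k\sigma e^{-c_k\sigma}+o(1)\,\sigma e^{-\gamma\sigma}\big)\,|z_l(\sigma t^2)|\,\frac{d\sigma}\sigma .
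$$

On $(0,t)$, the function $|z_l|$ equals $2$ between $t_{l,h}$ and $\tilde t_{l,h}$ for $h\ge i$, and vanishes elsewhere. In the variable $\sigma$, the $h$-th interval has $d\sigma/\sigma$-measure at most $\omega$. On it,

$$
\sigma=(1+o(1))\,\frac{b_l}{b_k^2}\,\frac{q_h}{q_{i+N}} .
$$

The intervals with $h=i+N$ therefore contribute at most $(D_k+o(1))\omega$. Since $\sigma e^{-\gamma\sigma}\le C\min(\sigma,1/\sigma)$ and $q_{h+1}/q_h\to0$, all the others contribute at most

$$
C\omega\sum_{h\ge i,\ h\ne i+N}\min\Big(\frac{q_h}{q_{i+N}},\frac{q_{i+N}}{q_h}\Big)=o(1)\,\omega .
$$

Comparing with (4.4) and taking the supremum, we get $\omega\le(\frac12+o(1))\,\omega$. So $\omega=0$ for large $i_0$. Then $w=\tilde w$ a.e. on some interval $(0,T')$, and the two solutions coincide there. ∎

### 4.5. Vanishing set-point error: proof of Theorem 2.4

Solutions $S_\varepsilon=S[w^\varepsilon]$ exist by Glicksberg's theorem, applied to $F$ with no prescribed intervals. The map $S$ does not depend on the set points. Hence all $S_\varepsilon$ lie in the compact set $S(\mathcal W)$, and Lemmas 3.1 and 3.2 for the rest problem apply to $u(x_k,t)$.

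Since $t\ln E_k\to-c_k$, we may decrease $t_0$ so that, for all signals and all $t\le t_0$,

$$
|u(x_k,t)|\le e^{-c_k/(2t)},\qquad\tfrac12E_k(t)\ge e^{-2c_k/t}. \tag{4.5}
$$

Let $q_i^\varepsilon=\exp(-2^{i+\vartheta(\varepsilon)})$. This is a pattern of order one with $q^\varepsilon_0=1/\ln(1/\varepsilon)$. We claim that

$$
w_k^\varepsilon=(-1)^i\quad\text{a.e. on }I_i(q^\varepsilon)\cap(0,t_0),\qquad\text{for all }k\text{ and all }i\le0. \tag{4.6}
$$

For $t<\min(q_0^\varepsilon/B,t_0)$, (4.5) gives $|u(x_k,t)|<\varepsilon^{c_kB/2}\le\varepsilon$. All relays are then in the state $+1$, which proves the case $i=0$.

Let $i\le-1$, assume the claim for $i+1$, and take $t\in I_i(q^\varepsilon)\cap(0,t_0)$. Then $t>Bq_0^\varepsilon$ and $Bt^2<t_0$. By (4.1), Lemma 3.2 and (4.5),

$$
(-1)^{i+1}u(x_k,t)\ge e^{-2c_k/t}>\varepsilon^{2c_k/B}\ge\varepsilon .
$$

The relay law gives $w^\varepsilon_k=(-1)^i$ at almost every such $t$. This proves (4.6).

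Write $\vartheta(\varepsilon_\nu)=\theta_\nu+2r_\nu$, with $\theta_\nu\to\theta$ and integers $r_\nu\to\infty$. Any limit point of $(S_{\varepsilon_\nu})$ equals $S[w]$, where $w$ is a weak-star limit of a subsequence of $(w^{\varepsilon_\nu})$. Identity (2.1) passes to the limit, so $S[w]$ solves the rest problem.

Shifting the index in (4.6) by $2r_\nu$ and passing to the limit gives $w_k=(-1)^i$ a.e. on $I_i(q)\cap(0,t_0)$ for every $i$. By (4.1) and Lemma 3.2, $S[w]$ alternates along $q$. In particular, it is not zero.

Every sequence $\varepsilon_\nu\to0$ has a subsequence along which $\vartheta$ converges modulo 2. Every $\theta$ arises in this way, since $\vartheta$ is continuous and tends to infinity. By Lemma 4.2, values of $\theta$ that differ modulo 2 give different limit points. ∎

## 5. Appendix

We use Varadhan's formula in the form proved by Norris [13]: the Neumann heat kernel of $\Omega$ satisfies $t\ln p(t,x,x')\to-\varrho(x,x')^2/4$ as $t\downarrow0$, for $x,x'\in\Omega$. Only the lower bound is needed.

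Part a) below uses Molchanov's localization at an intermediate time [11]. For logarithmic derivatives of heat kernels on manifolds, see [10, 12]. We give a proof because we need Neumann conditions and merely measurable $g$.

**Theorem 5.1.** *Let $\Omega$ satisfy (I). Let $g\in L^\infty(\Omega)$ be nonnegative, not a.e. zero, and vanishing near $x_0\in\Omega$. Put $\rho=\varrho(x_0,\Omega\cap\operatorname{supp}g)$, $c=\rho^2/4$ and $P(t)=(e^{t\Delta}g)(x_0)$. Then, as $t\downarrow0$:*

*a) $t^2(\ln P)'\to c$;*

*b) if $\rho<\operatorname{dist}(x_0,\partial\Omega)$ and $r\ln\int_{B_{\rho+r}(x_0)}g\,dx\to0$ as $r\downarrow0$, then $t^3(\ln P)''\to-2c$.*

*Proof.* Assume $x_0=0$. Let $v=e^{t\Delta}g$, and let $G(t,x)$ be the Gauss kernel. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B_r(0)$. In $\mathbb R^d$,

$$
(\partial_t-\Delta)(\chi v)=v\Delta\chi-2\operatorname{div}(v\nabla\chi).
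$$

Here $v$ is bounded and the right-hand side vanishes on $B_r(0)$. Write Duhamel's formula on $(t-\tau,t)$ and apply $\Delta^i$ at the origin. For $i=0,1,2$, $0<\tau\le t\le1$ and any $0<r'<r$, this gives

$$
P^{(i)}(t)=\int(\partial_t^iG)(\tau,x)\,\chi(x)\,v(x,t-\tau)\,dx+O\big(e^{-r'^2/(4\tau)}\big). \tag{5.1}
$$

For every $\rho'>\rho$, the set $\{g>0,\ \varrho(0,\cdot)<\rho'\}$ has positive measure. Varadhan's formula and Fatou's lemma thus give

$$
\liminf_{t\downarrow0}\,t\ln P(t)\ge-c. \tag{5.2}
$$

a) Choose $r$ with $3r<\min(\rho,\operatorname{dist}(0,\partial\Omega))$, and choose $\chi$ supported in $B_{2r}(0)$. Let $\phi=\min(\rho,\varrho(\cdot,\Omega\cap\operatorname{supp}g))$, so that $|\nabla\phi|\le1$. Testing the heat equation with $e^{2\lambda\phi}v$ gives the Davies–Gaffney bound

$$
\|e^{\lambda\phi}v(t)\|_2\le e^{\lambda^2t}\|g\|_2 .
$$

Apply the interior $L^2$–$L^\infty$ estimate on $B_t(x)\times(t-t^2,t)$, with $\lambda=\phi(x)/(2t)$. For $|x|\le2r$ we have $\phi(x)\ge\rho-|x|>0$, and so for small $t$

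$$
v(x,t)\le Ct^{-d/2}e^{-(\rho-|x|)^2/(4t)} . \tag{5.3}
$$

Use (5.1) with $r'=r/2$ and $\tau=\theta t$, where $\theta\in(0,1)$ is fixed and $r'^2/\theta>\rho^2$. By (5.2), the error terms are $o(P(t))$. Hence the measures

$$
d\nu_t=P(t)^{-1}G(\theta t,x)\,\chi(x)\,v(x,(1-\theta)t)\,dx
$$

have mass tending to $1$, and

$$
t^2\,\frac{P'(t)}{P(t)}=\int\frac{|x|^2}{4\theta^2}\,d\nu_t+o(1).
$$

We have the identity

$$
\frac{|x|^2}\theta+\frac{(\rho-|x|)^2}{1-\theta}=\rho^2+\frac{(|x|-\theta\rho)^2}{\theta(1-\theta)} .
$$

Together with (5.2) and (5.3), it shows that the mass of $\nu_t$ outside any neighbourhood of the sphere $|x|=\theta\rho$ tends to zero. Therefore $t^2P'/P\to\rho^2/4$.

b) Now choose $\rho<r'<r<\operatorname{dist}(0,\partial\Omega)$ and $\tau=t$. Put $P_0(t)=\int G(t,x)\chi g\,dx$. By (5.1) and (5.2), the quantities $(P^{(i)}-P_0^{(i)})/P$, $i\le2$, are exponentially small in $1/t$. The ratios $P_0^{(i)}/P_0$ grow at most polynomially in $1/t$. It therefore suffices to treat $P_0$.

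Let $\zeta=|x|^2/4$, and let $\langle\cdot\rangle$ denote the mean for the probability measure proportional to $e^{-\zeta/t}\chi g\,dx$. On its support, $\zeta$ is bounded and $\zeta\ge c$. Direct differentiation gives

$$
t^3(\ln P_0)''=\frac d2\,t-2\langle\zeta\rangle+\frac{\langle\zeta^2\rangle-\langle\zeta\rangle^2}t . \tag{5.4}
$$

Fix $h>0$. By the hypothesis, $\int_{\{\zeta\le c+h\sqrt t\}}g\,dx\ge\exp(-o(1)/\sqrt t)$. The probability of $\{\zeta\ge c+2h\sqrt t\}$ is therefore at most $C\exp(-(h-o(1))/\sqrt t)$. It follows that

$$
\limsup_{t\downarrow0}\ \langle(\zeta-c)^2\rangle/t\le4h^2 .
$$

Since $h$ is arbitrary, $\langle(\zeta-c)^2\rangle=o(t)$, and (5.4) tends to $-2c$. ∎

## 6. Concluding remarks

The self-starting solutions are not produced by the convexification of the relay. Under (I)–(VI), the sensor readings of a lacunary solution of the rest problem have only countably many zeros near $t=0$. On a short interval, these solutions therefore also solve the single-valued system of [3], in which $\operatorname{sgn}0=0$.

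The separation of sensors from devices in (IV) cannot simply be dropped. If $m=n=1$ and $g_1\equiv1$, every solution of the rest problem is independent of $x$. The function $\mathcal E=|u|+\beta_1\kappa_1^2/2$ then satisfies $\dot{\mathcal E}=-w_1f(u)-\kappa_1^2\le L\mathcal E$ a.e., so zero is the only solution.

Two questions are left open. We have not classified the solutions that are not lacunary, and we do not know whether Theorem 2.3 holds without (VI).
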